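\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\ux}{\underline x}
\newcommand{\uy}{\underline y}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Speed Limit for Social Learning on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents on a tree of degree $d$ each receive one noisy signal about a
binary state of the world. They then vote in rounds and watch the votes
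of their neighbors. Kanoria and Tamuz (2011) showed that under majority
dynamics, for $d\ge5$ and small enough noise, the error probability
after $t$ rounds is $\exp(-\Omega(b^t))$ with base $b=(d-2)/2$. About
$(d-1)^t$ signals are within an agent's reach, so a better rule might
conceivably double the base.

We determine the best possible base to first order as $d\to\infty$, for
conditionally i.i.d.\ finite signals of full support. With binary votes
no update rule has a base larger than $d/2+2d^{1/3}+4$. The rule may be
Bayesian, strategic or centrally designed, may use unlimited memory, and
may serve only to inform one agent at one time. With a fixed number $q$
of possible votes the best base is $(1-1/q)d+O_q(d/\log d)$.

We also construct fast rules. With binary votes we attain base $d/2$ on
the $d$-regular tree for every $d\ge3$ and all informative signals, and
base $d/2+1/8-o(1)$ as $d\to\infty$. The latter exceeds the limit that
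Kanoria and Montanari proved for agents who each speak once.
\end{abstract}

\section{Introduction}

Imagine a farming region in which every grower has tried a new seed on
one plot. A single harvest says little, but together the harvests settle
whether the seed is any good. Once a week each grower tells her few
acquaintances whether she would plant it, and tells them nothing else.
She could repeat what most of them said last week, or she could work out
the Bayesian answer. The growers could even agree beforehand on a code,
in which a pattern of answers over several weeks conveys how confident
the speaker is. How much faster would the region learn under the
cleverest convention than under the simplest?

With myopic Bayesian agents this is the model of Gale and
Kariv~\cite{GK}. Kanoria and Tamuz~\cite{KT} showed that on a tree of
degree $d$ such agents can compute their votes at time $t$ with effort
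$2^{O(td)}$. To turn this into the cost of reaching a given accuracy
they needed the rate of learning. They proved that majority dynamics on
the $d$-regular tree, with $d\ge5$ and small enough noise, has error
probability $\exp(-\Omega(b^t))$ for $b=(d-2)/2$, and conjectured that
Bayesian agents do at least as well. We call $b$ the \emph{base}.
Counting the signals within distance $t$ shows that no base exceeds
$d-1$. We ask how much of the gap can be closed when the update rule is
unrestricted.

The closest earlier work concerns \emph{one-shot} trees, where only the
leaves have signals and each node sends a single message to its parent.
For branching number $k$ and binary messages, Kanoria and
Montanari~\cite{KMsub} proved that the base is at most $(k+1)/2$, which
majority attains for odd $k$. For messages with $q\ge3$ values they
attained base $(1-1/q)k$ at small noise, and proved a limit strictly
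below $k$ for irreducible rules that are the same at all nodes. Zhang et
al.~\cite{ZCPMH} attained $\sqrt{k(k+2)}/2$ with binary messages and
even $k$, by alternating between two thresholds. One-shot limits do not
transfer to repeated voting. Over $t$ rounds an agent can send any of
$2^t$ sequences, and a large alphabet brings the one-shot base close to
$k$. Information also flows both ways along each edge. Limits on the
speed of repeated interaction are known when agents get a fresh signal
in every period~\cite{HST,Brandl}, but there the errors decay only
exponentially and the question is a different one.

We first show that the first order term found for majority dynamics
cannot be improved. Assume that no signal rules out a state. Then with
binary votes every update rule has base at most $d/2+2d^{1/3}+4$
(Theorem~\ref{thm:binary}). This covers the agents of Gale and Kariv,
forward-looking agents in any equilibrium, and any code that a planner
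could impose. With $q$ possible votes the limit becomes
$(1-1/q)d+O_q(d/\log d)$ (Theorem~\ref{thm:qary}). Both limits persist
if finitely many hubs are observed by everyone.

We then construct rules on the $d$-regular tree that match these limits
to first order, for all informative signals
(Theorem~\ref{thm:accounts}). With binary votes they have base $d/2$ for
every $d\ge3$. Since $k=d-1$, this is exactly the one-shot limit
$(k+1)/2$, and one might expect it to be the final answer. It is not:
for large $d$ we give a rule with base $d/2+1/8-o(1)$
(Theorem~\ref{thm:beyond}). Thus for large degrees repeated voting is
strictly more powerful than speaking once, but only in a lower order
term. We do not determine that term, which for binary votes lies between
$1/8-o(1)$ and $O(d^{1/3})$.

Our main tool is an adversarial form of the dynamic cavity
method~\cite{KMcav,KT}. An adversary tries to produce the same votes in
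both states of the world while altering few signals. For each trajectory
she keeps two explanations, one for each state, and extends them a round
at a time. This reduces the problem to a statement about colorings of
the plane, which for two colors follows from the existence of a suitable
odd cycle. The idea of controlling the \emph{product} of the costs in
the two states comes from~\cite{KMsub}.

\section{Model}

\begin{itemize}
\item The state of the world is $s\in\{0,1\}$.
\item The agents are the vertices of an undirected tree $G=(V,E)$ with
  degrees at most $d$, where $d\ge3$. We write $\partial i$ for the
  neighbors of $i$, and $k=d-1$.
\item Agent $i$ receives a signal $x_i$ from a finite set $\cX$. Given
  $s$, the signals are i.i.d., with different laws in the two states.
\item There is an $\alpha>0$ with $\PP[s]\ge\alpha$ and
  $\PP[x_i=x\mid s]\ge\alpha$ for all $s$ and $x$.
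\item There are $q\ge2$ possible votes. With $n=q-1$ we label them
  $\cA=\{0,1/n,\dots,1\}$. When $q=2$ the votes are the states, as
  in~\cite{KT}.
\item Agent $i$ votes $\sigma_i(t)\in\cA$ at times $t=0,1,\dots$, and
  $\sigma_i^t$ is her trajectory up to time $t$. An \emph{update rule}
  is any family of functions $g_{i,t}$, and the votes are
  \[
    \sigma_i(t)=g_{i,t}\big(x_i,\sigma_{\partial i}^{t-1}\big).
  \]
  The family may be chosen at random, independently of the state and the
  signals. This allows for both private and shared randomness.
\item A rule has \emph{base} $b>1$ if
  $-\log\PP[\sigma_i(t)\ne s]\in\Omega(b^t)$ for every agent $i$. For
  given signal laws, $b^*(d,q)$ is the supremum of the bases of rules on
  the infinite $d$-regular tree.
\end{itemize}

Our lower bounds on the error are uniform over rules, so by conditioning
we may prove them for deterministic rules. We may also take $G$ to be
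the infinite $d$-regular tree, by adding agents whom the original ones
ignore.

\section{A Simple Lower Bound}

We begin by removing probability from the problem. Fix a deterministic
rule, an agent $i$ and a time $T$.

\begin{definition}
The vote $\sigma_i(T)$ is \emph{$r$-fragile} if for any two signal
vectors $\ux^0,\ux^1$ there are signal vectors $\uy^0,\uy^1$ that give
the same value of $\sigma_i(T)$, where $\uy^s$ differs from $\ux^s$ in
at most $r$ coordinates.
\end{definition}

\begin{lemma}\label{lem:fragile}
If $\sigma_i(T)$ is $r$-fragile and depends on at most $N$ signals, then
\[
  \PP[\sigma_i(T)\ne s]\ge\alpha\,(1+N/\alpha)^{-r}.
\]
\end{lemma}

\begin{proof}
Restrict all vectors to the relevant coordinates. Let $F_s$ be the set
of vectors for which $\sigma_i(T)\ne s$, and let $F_s^r$ be the set of
vectors within Hamming distance $r$ of $F_s$. By fragility, for any
$\ux^0,\ux^1$ either $\ux^0\in F_0^r$ or $\ux^1\in F_1^r$. Hence for one
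of the states $s$ the set $F_s^r$ contains every vector.

Given this $s$, the vectors that agree with $\uy$ outside a set $I$ of
coordinates have total probability at most
$\alpha^{-|I|}\PP[\uy\mid s]$. Summing over $\uy\in F_s$ and $|I|\le r$
gives $1\le\PP[F_s\mid s]\,(1+N/\alpha)^r$.
\end{proof}

The vote $\sigma_i(T)$ depends only on the signals within distance $T$
of $i$, so we may take $N=3k^T$. It is trivially $N$-fragile, and
therefore $b^*(d,q)\le d-1$. In general, fragility with $r=O(b^T)$ gives
\begin{equation}\label{eq:limit}
  -\log\PP[\sigma_i(T)\ne s]\le C\,(T+1)\,b^T .
\end{equation}

To go below $d-1$ we need full support. If some signal occurs only in
state $1$, the agents can vote $1$ as soon as they see that signal or a
vote for $1$, and this rule has base $d-1$.

\section{The Dynamic Cavity Adversary on Trees}

Fix the vectors $\ux^0,\ux^1$ and root the tree at $i$. Each agent
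$j\ne i$ has a parent and $k$ children. Her \emph{depth} is her distance
from $i$, and $V_j$ is her subtree.

\subsection{The Cavity Recursion}

As in~\cite{KT}, we study $V_j$ after replacing the parent of $j$ by a
\emph{zombie}, who casts a prescribed sequence of votes. A
\emph{history} of length $t$ for $j$ is a pair
$(\tau,\omega)\in\cA^t\times\cA^t$, listing votes of the zombie and of
$j$ at times $0,\dots,t-1$. Its \emph{cost} $c_j(\tau,\omega)$ is a
vector with one coordinate for each state. Coordinate $s$ is the least
number of signals in $V_j$ that must be changed in $\ux^s$ to make $j$
vote $\omega$ when the zombie votes $\tau$. It may be infinite. We
compare vectors coordinatewise, and write $\omega^-$ for $\omega$
without its last entry.

\begin{lemma}\label{lem:glue}
Let $(\tau,\omega)$ have length $t\ge1$, and let $e\in\{0,1\}$. Suppose
that the rule of $j$ produces $\omega$ when her signal is $x_j^e$, her
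parent votes $\tau$, and each child $l$ votes $\omega_l\in\cA^{t-1}$.
Then
\[
  c_j(\tau,\omega)\le(e,1-e)+\sum_l c_l(\omega^-,\omega_l).
\]
\end{lemma}

\begin{proof}
Fix $s$. Give $j$ the signal $x_j^e$, which takes at most $|e-s|$
changes. In each $V_l$ use signals that attain coordinate $s$ of
$c_l(\omega^-,\omega_l)$. As long as $j$ follows $\omega$, each $V_l$
evolves as it does under the zombie, so $l$ follows $\omega_l$. As long
as the children do so, the next vote of $j$ follows $\omega$. Induction
on time completes the proof.
\end{proof}

In each round the adversary will have a choice of how to split her
expenses between the two states. A \emph{menu} is a set
$X\subseteq\R_+^2$ with $X+\R_+^2=X$, where $\R_+=[0,\infty)$. A
\emph{class} is a family of menus that is closed under passing to larger
menus. For points $z=(z_0,z_1)$ and $z'=(z'_0,z'_1)$, the \emph{meet}
$z\wedge z'$ is their coordinatewise minimum, and their \emph{spread} is
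$\sqrt{|z_0-z_0'|\,|z_1-z_1'|}$.

\begin{definition}\label{def:arrow}
For classes $\cM,\cM'$ and numbers $R,R'\ge0$, we write
$(\cM,R)\Rightarrow(\cM',R')$ if the following holds. Take any
$X_1,\dots,X_k,X_1',\dots,X_k'\in\cM$, any $u,v\ge0$ with $uv\le R^2$,
and any coloring with $q$ colors of the menu
\begin{equation}\label{eq:Y}
  Y=\Big((u,0)+\sum_lX_l\Big)\cup\Big((0,v)+\sum_lX_l'\Big).
\end{equation}
Call a pair of points of $Y$, possibly equal, \emph{admissible} if they
have the same color and spread at most $R'$. Then every menu that
contains the meets of all admissible pairs belongs to $\cM'$.
\end{definition}

The colors stand for an agent's next vote. If two scenarios lead to the
same vote, the adversary may use one in state $0$ and the other in state
$1$, and so she pays only their meet. The spread measures how much their
difference can cost her in the next round. The following theorem makes
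this precise. Its hypotheses do not involve the update rule.

\begin{theorem}\label{thm:cavity}
Suppose that classes $\cM_{h,t}$ and nonnegative numbers $R_{h,t}$ and
$S_t$ satisfy the following.
\begin{enumerate}
\item[(i)] For $h\ge1$, every menu containing $(0,1)$ and $(1,0)$
  belongs to $\cM_{h,0}$.
\item[(ii)] For $h,t\ge1$, we have
  $(\cM_{h+1,t-1},R_{h,t})\Rightarrow(\cM_{h,t},R_{h,t+1})$.
\item[(iii)] For $t\ge0$, every menu in $\cM_{1,t}$ contains
  $(S_t,S_t)$.
\end{enumerate}
Then under every deterministic rule $\sigma_i(T)$ is $r$-fragile, with
$r=1+d\sum_{t<T}S_t$.
\end{theorem}

\begin{proof}
Let $j$ have depth $h$, where $1\le h\le T+1$. A \emph{claim} for $j$ is
a triple $(\tau,\omega,p)$, consisting of a history of length
$t\le T-h+1$ and a price $p\in\R_+^2$. We define \emph{good} claims by
backward induction on $t$. The claim is good if $c_j(\tau,\omega)\le p$
and, in case $t\le T-h$, for every $a\in\cA$ the set
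\begin{equation}\label{eq:menu}
  \{z\in\R_+^2:\ (\tau a,\omega a',p+z)\text{ is good for some }a'\in\cA\}
\end{equation}
belongs to $\cM_{h,t}$. The same backward induction shows that raising
the price of a good claim keeps it good. In particular \eqref{eq:menu}
is always a menu.

We show by backward induction on $h$ that the empty history with price
$0$ is a good claim. For $h=T+1$ this is immediate. Let $h\le T$, and
assume it for the children of $j$.

A \emph{run} for a history $(\tau,\omega)$ of length $t\ge1$ consists of
$e\in\{0,1\}$ and a good claim $(\omega^-,\omega_l,p_l)$ for each child
$l$, such that the hypothesis of Lemma~\ref{lem:glue} holds. Its price
is $(e,1-e)+\sum_lp_l$. By that lemma the price is at least
$c_j(\tau,\omega)$. We prove the following statement by backward
induction on $t$.

\begin{quote}
$(*)$ Let $(\tau,\omega,p)$ be a claim of length $t\ge1$. Suppose that
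$(\tau,\omega)$ has a run of price at most $p+(u,0)$ and a run of price
at most $p+(0,v)$, where $u,v\ge0$ and $uv\le R_{h,t}^2$. Then the claim
is good.
\end{quote}

Each run bounds one coordinate of the cost, so $c_j(\tau,\omega)\le p$.
This proves $(*)$ for $t=T-h+1$. Now let $t\le T-h$ and fix $a\in\cA$.
In the first run the claim of child $l$ is good and has length
$t-1\le T-(h+1)$. Let $X_l\in\cM_{h+1,t-1}$ be its menu \eqref{eq:menu}
when the next vote of its zombie is the last entry of $\omega$. Define
$X_l'$ in the same way from the second run, and form $Y$ as in
\eqref{eq:Y}.

A point $z\in Y$ comes from one of the two runs and a point in each
child's menu. Fix such a representation, and extend each child's claim
to a corresponding good claim of length $t$. The rule of $j$ then
determines her vote $a'$ at time $t$. We obtain a run for
$(\tau a,\omega a')$ of price at most $p+z$. Give $z$ the color $a'$.

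Suppose that $z$ and $z'$ both have color $a'$, and have spread at most
$R_{h,t+1}$. Then $(\tau a,\omega a',p+z\wedge z')$ satisfies the
hypothesis of $(*)$. Indeed, if $z$ and $z'$ are comparable, we use the
run of the smaller point twice, with zero offsets. Otherwise they exceed
their meet by $(u',0)$ and $(0,v')$, where $\sqrt{u'v'}$ is their
spread. By induction this claim is good, so the menu \eqref{eq:menu}
contains $z\wedge z'$. By (ii) the menu belongs to $\cM_{h,t}$, which
proves $(*)$.

For each $e$, the empty claims of the children give a run of length one
and price $(e,1-e)$. By $(*)$ with $u=v=0$, each menu of the empty claim
of $j$ contains $(0,1)$ and $(1,0)$. By (i) this claim is good, and the
induction on $h$ is complete.

Finally, give the root the signal $x_i^0$ and start from the empty
claims of her $d$ children. For $t=0,\dots,T-1$, their histories of
length $t$ determine the root's vote $a$ at time $t$. Using this $a$ and
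(iii), extend each child's claim at an added price of $(S_t,S_t)$. The
resulting histories of length $T$ determine $\sigma_i(T)$. As in
Lemma~\ref{lem:glue}, they can all be realized together, starting from
either $\ux^0$ or $\ux^1$, with at most $1+d\sum_{t<T}S_t$ changes.
\end{proof}

\subsection{The Adversary's Calculations}

For $\lambda>0$ let $\ell_\lambda(z)=\lambda z_0+z_1/\lambda$. Let
$\cL(S)$ be the class of menus that contain, for every $\lambda>0$, a
point $z$ with $\ell_\lambda(z)\le S$. Taking $\lambda=1/\mu$ shows that
such a menu contains $S(\mu,1/\mu)$ for every $\mu>0$.

A sum of many such menus does almost twice as well as this suggests. To
see it we use the Shapley--Folkman lemma in the plane (see~\cite{Starr}):
every point of $\sum_l\operatorname{conv}X_l$ can be written as
$\sum_lw_l$, with $w_l\in\operatorname{conv}X_l$ for all $l$ and
$w_l\in X_l$ for all but at most two $l$.

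\begin{lemma}\label{lem:hyperbola}
Let $S>0$ and $Z\ge(d/2+2)S+R$. If $Y$ is formed as in \eqref{eq:Y} from
menus in $\cL(S)$, with $uv\le R^2$, then $Y$ contains $Z(\mu,1/\mu)$
for every $\mu>0$.
\end{lemma}

\begin{proof}
Let $X\in\cL(S)$ and $w=\frac{dS}{2k}(\mu,1/\mu)$. We first show that
$w\in\operatorname{conv}X$. If not, some nonzero linear functional $f$
has $f(w)\le\inf_Xf$. Its coefficients are nonnegative, since $X$ is a
menu. If one of them is zero then $\inf_Xf=0<f(w)$. Otherwise we may
rescale $f$ to be some $\ell_\lambda$, and then
$f(w)\ge dS/k>S\ge\inf_Xf$. Both cases are contradictory.

Apply the Shapley--Folkman lemma to $kw$, and replace each of the at
most two exceptional summands by $S(\mu,1/\mu)$. All summands are
nonnegative, so the new sum is at most $(d/2+2)S(\mu,1/\mu)$. Hence this
last point lies in $\sum_lX_l$, and likewise in $\sum_lX_l'$. Since
$uv\le R^2$, either $u\le R\mu$ or $v\le R/\mu$, and the lemma follows.
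\end{proof}

The points just found have $\ell_\lambda\ge2Z$, so nothing has been
gained yet. The gain comes from the small number of votes.

\begin{lemma}\label{lem:pentagon}
Let $q=2$, $m\ge2$, $S>0$ and $Z=(d/2+2)S+R$. Then
\[
  \big(\cL(S),R\big)\Rightarrow\big(\cL((1+1/m)Z),\ \sqrt{2m}\,Z\big).
\]
\end{lemma}

\begin{proof}
Fix $\lambda>0$. By Lemma~\ref{lem:hyperbola}, $Y$ contains
$P_\mu=Z(\mu/\lambda,\lambda/\mu)$ for every $\mu>0$. Arrange the five
values
\[
  \mu=1,\quad m,\quad \tfrac12,\quad 2,\quad \tfrac1m
\]
in a cycle, in this order. The cycle is odd, so for some two adjacent
values $\mu<\nu$ the points $P_\mu$ and $P_\nu$ have the same color.
Each of the five adjacent pairs satisfies $\mu+1/\nu\le1+1/m$ and
$\nu/\mu\le2m$. Therefore
\[
  \ell_\lambda(P_\mu\wedge P_\nu)=Z(\mu+1/\nu)\le(1+1/m)Z,
\]
and the spread of the pair is at most $Z\sqrt{\nu/\mu}\le\sqrt{2m}\,Z$.
\end{proof}

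\begin{theorem}\label{thm:binary}
Let $q=2$, $d\ge3$ and
\[
  b=\frac d2+2d^{1/3}+4 .
\]
There is a constant $C=C(d,\alpha)$ such that, on every tree with
degrees at most $d$, for every update rule, every agent $i$ and every
time $T$,
\[
  \PP[\sigma_i(T)\ne s]\ge\exp\big(-C(T+1)\,b^T\big).
\]
\end{theorem}

\begin{proof}
Put $m=d^{2/3}\ge2$ and
\[
  b_0=\Big(1+\frac1m\Big)\Big(\frac d2+2+\sqrt{2m}\Big)
  =\frac d2+\Big(\frac12+\sqrt2\Big)d^{1/3}+2+\sqrt2\,d^{-1/3}+2d^{-2/3}
  \le b .
\]
We apply Theorem~\ref{thm:cavity} with $\cM_{h,t}=\cL(b_0^t)$,
$R_{h,t}=\sqrt{2m}\,b_0^{t-1}$ and $S_t=b_0^t$. Conditions (i) and (iii)
are immediate. For (ii), use Lemma~\ref{lem:pentagon} with
$S=b_0^{t-1}$ and $R=R_{h,t}$. Then $(1+1/m)Z=b_0^t$ and
$\sqrt{2m}\,Z\le R_{h,t+1}$, as required. Thus $\sigma_i(T)$ is
$r$-fragile with $r\le1+d\,b_0^T/(b_0-1)\le3b^T$, and
Lemma~\ref{lem:fragile} applies.
\end{proof}

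This base is below the trivial value $d-1$ for all $d\ge22$.

\subsection{The Dynamic Cavity Adversary: Extensions}

The lower bounds extend at once to any finite set of states, each of
which is a possible vote: apply Lemma~\ref{lem:fragile} to two of the
states. We now turn to two extensions that need an argument.

\subsubsection{More than two votes}

A third vote lets an agent say that she is undecided, and this does
change the first order term.

\begin{theorem}\label{thm:qary}
For every $q\ge2$ there is a constant $C_q$ with the following property.
On every tree with degrees at most $d$, where $d\ge3$, for every update
rule with $q$ votes, every agent $i$ and every time $T$, the bound
\eqref{eq:limit} holds with $C=C(d,q,\alpha)$ and
\[
  b=\Big(1-\frac1q\Big)d+C_q\,\frac d{\log d}.
\]
\end{theorem}

The proof applies Theorem~\ref{thm:cavity} to classes defined by an
area. It is given in Appendix~\ref{app:qary}.

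\subsubsection{Hub nodes}

Kanoria and Tamuz also consider hubs, agents whom arbitrarily many
others observe. A fixed finite set of hubs does not affect our limits.
Any such set lies in a finite subtree that contains $i$.

\begin{proposition}
Let $W$ be a finite subtree containing $i$, and suppose that every agent
also observes the votes of all agents in $W$. Then
Theorems~\ref{thm:binary} and~\ref{thm:qary} still hold, with $C$
depending also on $|W|$.
\end{proposition}

\begin{proof}
Measure depth from $W$. In a history for $j\notin W$, let each entry of
$\tau$ record the votes of $W$ as well as the vote of the parent. The
zombie sequence for the children of $j$ now consists of $\omega^-$
together with the votes of $W$ at the same times, read from $\tau$. The
colors are still the $q$ votes of $j$. So Lemma~\ref{lem:glue}, and the
proof that empty claims are good, are unchanged.

In the last step of Theorem~\ref{thm:cavity}, give every agent in $W$
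her signal from $\ux^0$. The votes of $W$ at time $t$ are then
determined by the earlier votes of the at most $d|W|$ agents of depth
one, and we extend their claims as before. Both $r$ and $N$ are
multiplied by at most $|W|$.
\end{proof}

\section{Fast Rules on Regular Trees}

We now construct rules on the infinite $d$-regular tree. Orient the
edges toward a fixed end, so that every agent has one parent and $k$
children. Assign levels $h\in\Z$ so that the children of an agent of
level $h$ have level $h+1$. The agents know this orientation and their
levels, and listen only to their children.

\subsection{Voting with accounts}

An agent who sees a narrow majority and one who sees a unanimous one
cast the same vote, and majority dynamics forgets the difference. Our
agents carry unused evidence into the next round. This is the principle
of sigma-delta quantization (see~\cite{DD}), added here to a rounding
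rule like the one-shot scheme of~\cite{KMsub}.

Suppose for now that agent $j$ starts with a bit $\xi_j\in\{0,1\}$ and
votes $\sigma_j(0)=\xi_j$. She keeps one account for each state $s$,
holding evidence against $s$. Fix positive weights $w_s(j,t)$ and an
endowment $\kappa\ge0$. Account $s$ opens with balance
$\kappa|\xi_j-s|$. In round $t\ge1$ it receives
$w_s(l,t-1)\,|\sigma_l(t-1)-s|$ from each child $l$, and then pays out
$w_s(j,t)\,|\sigma_j(t)-s|$. A deterministic way of choosing votes from
the balances is \emph{solvent} if no balance ever becomes negative.

\begin{lemma}\label{lem:solvent}
Let $b>1$ and $c\ge1$. If there is a solvent way of voting for weights
that satisfy $b^t/c\le w_s(j,t)\le c\,b^t$, then there is an update rule
with base $b$.
\end{lemma}

\begin{proof}
Condition on $s$. For a trajectory $\omega$ of $j$ up to time $t$, let
$E_j(\omega)=\sum_{t'\le t}w_s(j,t')\,|\omega(t')-s|$. Solvency gives
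\begin{equation}\label{eq:solvent}
  E_j(\sigma_j^t)\le(c+\kappa)\,|\xi_j-s|+\sum_lE_l(\sigma_l^{t-1}).
\end{equation}
Put $\eps_t=cnk\,t\,b^{-t}\log q$ and
$\theta_t=1+\sum_{t'>t}\eps_{t'}<\infty$. Assume first that, given
either state, the bits are independent and each is wrong with
probability at most $e^{-(c+\kappa)\theta_0}$. We show by induction on
$t$ that
\begin{equation}\label{eq:traj}
  \PP[\sigma_j^t=\omega\mid s]\le e^{-\theta_tE_j(\omega)}
  \qquad\text{for all $j$ and $\omega$.}
\end{equation}
This holds for $t=0$. Let $t\ge1$. If $\omega(t)=s$, then dropping the
last vote leaves $E_j(\omega)$ unchanged, and the induction hypothesis
applies. Otherwise $E_j(\omega)\ge b^t/(cn)$, and so
$q^{kt}\le e^{\eps_tE_j(\omega)}$. At most $q^{kt}$ tuples of children's
trajectories produce $\omega$ together with $\xi_j=\omega(0)$. These
trajectories and $\xi_j$ are independent given $s$. By
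\eqref{eq:solvent} and induction, each such outcome has probability at
most $e^{-\theta_{t-1}E_j(\omega)}$. Summing over them proves
\eqref{eq:traj}. Since $\theta_t\ge1$, it follows that
\[
  \PP[\sigma_j(t)\ne s]\le q^{t+1}\exp\big(-b^t/(cn)\big).
\]

It remains to produce the bits. Each agent spells out her own signal in
votes, then her children's signals, then her grandchildren's, and so on.
For any fixed $m$, after a fixed number of rounds each agent knows the
signals of her $k^m$ descendants at distance exactly $m$. Let $\xi_j$ be
the maximum likelihood estimate of $s$ from these signals. Different
agents use disjoint sets of signals, so the bits are independent given
$s$. For large $m$ they are as accurate as required. Restarting the
clock at this point changes only the constant in $\Omega(b^t)$.
\end{proof}

\begin{theorem}\label{thm:accounts}
For all $d\ge3$ and $q\ge2$, and all informative signals, there is an
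update rule on the $d$-regular tree with base $b=k-(k-1)/q$. For $q=2$
this base is $d/2$.
\end{theorem}

\begin{proof}
Note that $b=(kn+1)/(n+1)>1$. Take $w_s(j,t)=b^t$ and $\kappa=1/n$. We
keep the two balances nonnegative, with sum $b^t/n$ after round $t$.
After the deposits of round $t\ge1$, the balances $B_0,B_1$ have sum
$b^{t-1}(1/n+k)=b^t(1+1/n)$. The agent casts the largest vote
$\sigma\in\cA$ with $b^t\sigma\le B_0$. If $\sigma=1$, she pays nothing
from account $1$. Otherwise $B_0<b^t(\sigma+1/n)$, and so
$B_1>b^t(1-\sigma)$. In both cases she stays solvent and pays $b^t$ in
total. Lemma~\ref{lem:solvent} applies.
\end{proof}

\subsection{Repeated votes vs.\ single messages}

For binary votes there are now two ways to get from $k/2$ to $(k+1)/2$.
One-shot majority with odd $k$ uses the fact that a count of votes is an
integer. The rule above uses the balance carried over. To benefit from
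both, we give the two accounts different weights and exchange their
roles in every round.

\begin{theorem}\label{thm:beyond}
Let $q=2$ and $0<\eta<1/8$. For all sufficiently large $d$, and all
informative signals, there is an update rule on the $d$-regular tree
with base $b=d/2+\eta$.
\end{theorem}

\begin{proof}
For $h\in\Z$ choose $n_h\in\{\lfloor b\rfloor,\lfloor b\rfloor+1\}$ and
$\gamma_h>0$ such that
\[
  \gamma_h/\gamma_{h+1}=n_h/b,\qquad |\log\gamma_h|\le1/(b-1).
\]
This can be done greedily in both directions from $\gamma_0=1$, because
the two possible values of $\log(n_h/b)$ have opposite signs and
absolute value at most $1/(b-1)$. Let $m_h=b^2/n_h$. For large $d$ we
have $n_h,m_h\le b+2$ and, uniformly in $h$,
\[
  n_h+m_h=2b+(n_h-b)^2/n_h=k+1+2\eta+o(1).
\]
Define $\eps>0$ by $1-\eps=e^{-2/(b-1)}(k-b-2)/b$. Then $\eps=o(1)$, so
for large $d$
\begin{equation}\label{eq:room}
  n_h+m_h\le k+1+\tfrac14-\tfrac\eps2\qquad\text{for all }h.
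\end{equation}

For an agent $j$ of level $h$ at time $t$, let $e=(h+t)\bmod2$ and set
\[
  w_e(j,t)=\gamma_h\,b^t,\qquad w_{1-e}(j,t)=2b^t/\gamma_h .
\]
Her children at time $t-1$ have the same value of $e$. In round $t$ we
measure each of her accounts in units of one deposit into that account.
In these units the vote $1-e$ costs $n_h$ from account $e$, and the vote
$e$ costs $m_h$ from account $1-e$.

Let $X$ and $Y$ be the balances of accounts $e$ and $1-e$ just before
the deposits of round $t$. We maintain $X,Y\ge0$ and
\begin{equation}\label{eq:inv}
  X/2+2Y\ge1-\eps .
\end{equation}
All weights at time $0$ are at most $3$, so the endowment $\kappa=6$
gives \eqref{eq:inv} for $t=1$.

Suppose that $a$ children deposit into account $e$, and $k-a$ into the
other. If $X+a\ge n_h$, the agent pays from account $e$. Otherwise she
pays from account $1-e$, and we check that she can. Since $a$ and $n_h$
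are integers, $a\le n_h-1$. If $a\le n_h-2$, then
$k-a\ge k+2-n_h\ge m_h$ by \eqref{eq:room}. If $a=n_h-1$, then $X<1$, so
\eqref{eq:inv} gives $Y\ge1/4-\eps/2$. Then $Y+k-a\ge m_h$, again by
\eqref{eq:room}.

The remaining balances $X',Y'$ are thus nonnegative, and
$X'+Y'\ge k-b-2$. In the next round the accounts exchange roles and the
units change. With $\gamma=\gamma_{h+1}$, the new values are
$X''=2Y'/(\gamma^2b)$ and $Y''=\gamma^2X'/(2b)$. Hence
\[
  X''/2+2Y''=(\gamma^{-2}Y'+\gamma^2X')/b\ge1-\eps ,
\]
which is \eqref{eq:inv} for round $t+1$. The rule is solvent, and
Lemma~\ref{lem:solvent} applies with $c=3$.
\end{proof}

For comparison, Theorem~3.1 of~\cite{KMsub} shows that in a one-shot
tree of depth $t$, with branching number $k$ and binary messages, the
error is at least $\exp(-C((k+1)/2)^t)$. Here $(k+1)/2=d/2$. By
Theorem~\ref{thm:beyond}, for large $k$ this bound fails when all agents
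have signals and vote repeatedly, even if they listen only to their
children.

Our four bounds combine as follows.

\begin{corollary}
For informative finite signals of full support and fixed $q\ge2$, as
$d\to\infty$,
\[
  b^*(d,q)=\Big(1-\frac1q\Big)d+O_q\Big(\frac d{\log d}\Big),
  \qquad
  \frac18-o(1)\le b^*(d,2)-\frac d2\le2d^{1/3}+4 .
\]
\end{corollary}

\appendix

\section{More than two votes: Proof of Theorem~\ref{thm:qary}}
\label{app:qary}

A \emph{chain} is a finite set $P\subset\R_+^2$ that meets both axes.
Put
\[
  \Gamma(P)=\operatorname{conv}P+\R_+^2,\qquad
  \|P\|=\sqrt{2\operatorname{area}\big(\R_+^2\setminus\Gamma(P)\big)} .
\]
The set $\Gamma(P)$ is the epigraph of a convex, nonincreasing,
piecewise linear function $f_P$ on $\R_+$ that is eventually zero. Its
vertices belong to $P$. Write its bounded edges as vectors $(u_e,-v_e)$.
Cutting the area under $f_P$ into triangles and rectangles gives
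\begin{equation}\label{eq:L2}
  \|P\|^2=\sum_{e,e'}\min(u_ev_{e'},u_{e'}v_e)
  =\int_0^\infty\Big(\sum_eu_e\mathbf 1[x<v_e/u_e]\Big)^2dx .
\end{equation}
The boundary of $\Gamma(P+P')$ is obtained by listing the edges of
$\Gamma(P)$ and $\Gamma(P')$ in order of slope. So the triangle
inequality in $L^2$ gives $\|P+P'\|\le\|P\|+\|P'\|$. This is a planar
case of the Brunn--Minkowski inequality for coconvex bodies~\cite{KhT}.

A \emph{walk} is a sequence $w_0,\dots,w_N$ in $\R_+^2$ whose first
coordinate is nondecreasing and starts at $0$, and whose second
coordinate is nonincreasing and ends at $0$. The \emph{corner} of a step
is the coordinatewise maximum of its two endpoints. The factor $1-1/q$
comes from the next lemma.

\begin{lemma}\label{lem:area}
Color the points of a walk with $q=n+1$ colors. There are a chain $P$,
consisting of meets of pairs of equal color, and a set of at most $n$
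steps, such that
\[
  \|P\|\le\frac n{n+1}\,\|Q\|
\]
for every chain $Q$ for which no corner of these steps is in the
interior of $\Gamma(Q)$.
\end{lemma}

\begin{proof}
Let $a_0=0$. Given $a_j$, let $a_j'$ be the last index with the same
color as $a_j$, and put $a_{j+1}=a_j'+1$. Stop when $a_m'=N$. The
indices $a_j$ have distinct colors, so $m\le n$. Let $P$ consist of the
points
\[
  w_{a_j}\wedge w_{a_j'}=(x_j,y_{j+1}),\qquad 0\le j\le m .
\]
Then $x_0=y_{m+1}=0$, so $P$ is a chain. For $1\le j\le m$, the step
from $a_{j-1}'$ to $a_j$ has corner $(x_j,y_j)$. These are the chosen
steps. Put $u_j=x_j-x_{j-1}$ and $\Sigma=\sum_{j=1}^mu_jy_j$. We compare
$\Sigma$ with both areas.

The function $f_P$ is linear on each $[x_{j-1},x_j]$, vanishes at $x_m$,
and satisfies $f_P(x_{j-1})\le y_j$. Let $v_j=f_P(x_{j-1})-f_P(x_j)$. By
\eqref{eq:L2} and the triangle inequality,
$\|P\|\le\sum_j\sqrt{u_jv_j}$. By Cauchy--Schwarz,
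$\sum_ju_jv_j\ge\|P\|^2/n$. Hence
\begin{equation}\label{eq:low}
  \Sigma\ge\sum_ju_jf_P(x_{j-1})
  =\frac12\|P\|^2+\frac12\sum_ju_jv_j
  \ge\frac{n+1}n\cdot\frac{\|P\|^2}2 .
\end{equation}

The hypothesis on $Q$ gives $y_j\le f_Q(x_j)$ whenever $x_j>0$, and
$u_j=0$ otherwise. So $\Sigma\le\sum_ju_jf_Q(x_j)$. Now $f_Q$ is a
nonnegative combination of functions $(c-x)_+$ with $c>0$. The points
$x_j$ cut $[0,c]$ into at most $n+1$ intervals. If their lengths are
$\delta_1,\delta_2,\dots$, then
\[
  \sum_ju_j(c-x_j)_+=\frac12\Big(c^2-\sum_a\delta_a^2\Big)
  \le\frac n{n+1}\int_0^\infty(c-x)_+\,dx .
\]
By linearity $\Sigma\le\frac n{n+1}\cdot\frac12\|Q\|^2$. Together with
\eqref{eq:low} this proves the lemma.
\end{proof}

Let $D_\lambda(z)=(\lambda z_0,z_1/\lambda)$. Define $\cK(B,A,M)$ to be
the class of menus $X$ such that, for every $\lambda>0$, the set
$D_\lambda X$ contains $(B,B)+P$ for some chain $P\subset[0,M]^2$ with
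$\|P\|\le A$. Put
\[
  \beta=\frac n{n+1}\,(k+n).
\]

\begin{lemma}\label{lem:steps}
Let $d\ge6$, let $B,A,M,S>0$ and $R\ge0$, and let $K\ge2$ be a power of
two.
\begin{enumerate}
\item[(a)] $\cK(B,A,M)\subseteq\cL(2B+A)$.
\item[(b)] $(\cK(B,A,M),R)\Rightarrow(\cK(kB+R,\,\beta A,\,kM),\ kM)$.
\item[(c)] If $Z\ge kS+R$, then
  $(\cL(S),R)\Rightarrow(\cK(Z/K,\,3nZ,\,KZ),\ KZ)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps $D_\lambda$ preserve all these classes, commute with sums and
meets, and preserve spreads and the product $uv$. So it suffices to
check each conclusion for $\lambda=1$.

(a) The triangle $\{z\in\R_+^2:z_0+z_1<\min_P\ell_1\}$ is disjoint from
$\Gamma(P)$. Hence $\min_P\ell_1\le\|P\|$.

(b) Since $\min(u,v)\le R$, the menu $Y$ contains
$(kB+R,kB+R)+\sum_lP_l$ for some chains $P_1,\dots,P_k\subset[0,M]^2$
with $\|P_l\|\le A$. Traverse the bounded edges of $\Gamma(\sum_lP_l)$,
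using one edge of one $\Gamma(P_l)$ in each step. This is a walk through
points of $\sum_lP_l\subset[0,kM]^2$, and it inherits a coloring from
$Y$. Apply Lemma~\ref{lem:area}. Let $Q$ be $\sum_lP_l$ plus, for each
chosen step, another copy of the chain that supplied that step. Then
$\|Q\|\le(k+n)A$.

Consider a chosen step $(u_e,-v_e)$ supplied by $P_{l'}$, and let
$\ell_\mu$ be constant along it. At the start of the step $\ell_\mu$
equals $\sum_l\min_{P_l}\ell_\mu$. At the corner it is larger by
$\mu u_e$. The right endpoint of the edge $e$ in $P_{l'}$ has first
coordinate at least $u_e$, so $\mu u_e\le\min_{P_{l'}}\ell_\mu$. Thus
the corner has $\ell_\mu\le\min_Q\ell_\mu$, and is not interior to
$\Gamma(Q)$. Lemma~\ref{lem:area} gives a chain of meets
$P\subset[0,kM]^2$ with $\|P\|\le\beta A$. All the spreads involved are
at most $kM$.

(c) As $d/2+2\le k$, Lemma~\ref{lem:hyperbola} shows that $Y$ contains
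$Z(2^a,2^{-a})$ for all integers $a$ with $|a|\le\log_2K$. Subtracting
$(Z/K,Z/K)$ from these points gives a walk in $[0,KZ]^2$. Each of its
corners $(x,y)$ has $xy\le2Z^2$. Such a corner lies on the boundary of
$\Gamma(\{(2x,0),(0,2y)\})$, and this two-point chain has norm
$2\sqrt{xy}\le3Z$. Apply Lemma~\ref{lem:area}, with $Q$ the sum of these
chains over the chosen steps (or $\{0\}$ if there are none). The set
$\Gamma(Q)$ is contained in that of each summand, so the hypothesis
holds. We obtain a chain of meets $P\subset[0,KZ]^2$ with
$\|P\|\le3nZ$, and all spreads are at most $KZ$.
\end{proof}

Step (b) multiplies $A$ by about $(1-1/q)k$, but it multiplies $B$ by
$k$. Step (c) makes $B$ small again, at the price of a constant factor
in $A$. We use it once in every $\Theta(\log k)$ levels.

\begin{proof}[Proof of Theorem~\ref{thm:qary}]
We may assume that $d$ exceeds an absolute constant. For smaller $d$,
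take $C_q$ so large that $b\ge k$, and use the trivial bound of
Section~3.

Let $K$ be the power of two in $[\sqrt k,2\sqrt k)$, and put
\[
  L=\lfloor\tfrac14\log_2k\rfloor,\qquad
  b_0=\beta\,(12n)^{1/(L-1)},\qquad \rho=k/b_0 .
\]
Then $b_0=(1-1/q)d+O_q(d/\log d)$. Also $\rho\le2$, since
$\beta\ge k/2$. For $0\le a<L$ define
\[
  B_a=\rho^a\Big(\frac1K+\frac{aK}{b_0}\Big),\qquad
  A_a=3n\Big(\frac\beta{b_0}\Big)^a,\qquad M_a=K\rho^a .
\]
We have $\rho A_{L-1}\le1/2$, $2\rho B_{L-1}\le2(1+4L)k^{-1/4}$ and
$K/b_0\le4k^{-1/2}$. So for large $d$,
\begin{equation}\label{eq:close}
  k\,(2B_{L-1}+A_{L-1})+K\le b_0 .
\end{equation}

Let $Z_t=b_0^t/\min_aB_a$. For a depth $h$, let $a=(-h)\bmod L$ and set
\[
  \cM_{h,t}=\cK(B_aZ_t,\,A_aZ_t,\,M_aZ_t),\qquad R_{h,t}=M_aZ_{t-1}.
\]
We check the conditions of Theorem~\ref{thm:cavity}.

If a menu $X$ contains $(0,1)$ and $(1,0)$, then every $D_\lambda X$
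contains $(1,1)$. Since $B_aZ_0\ge1$, the chain $\{0\}$ shows that (i)
holds.

If $a\ge1$, then depth $h+1$ has index $a-1$. Condition (ii) follows
from Lemma~\ref{lem:steps}(b) and the identities
\[
  kB_{a-1}+M_a=b_0B_a,\qquad \beta A_{a-1}=b_0A_a,\qquad
  kM_{a-1}=b_0M_a .
\]
If $a=0$, then depth $h+1$ has index $L-1$. Condition (ii) follows from
parts (a) and (c) of the lemma, with $S=(2B_{L-1}+A_{L-1})Z_{t-1}$,
$R=KZ_{t-1}$ and $Z=Z_t$. The required inequality $Z\ge kS+R$ is
\eqref{eq:close}.

By part (a), condition (iii) holds with $S_t=(2B_{L-1}+A_{L-1})Z_t$.
Hence $\sigma_i(T)$ is $r$-fragile with $r=O_{d,q}(b_0^T)$, and
Lemma~\ref{lem:fragile} completes the proof.
\end{proof}

\end{document}
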